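\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\chE}{\check{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of the progressive maximum principle for mean-field forward-backward systems with jumps, impulses and convex control domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We give a short proof of the three-part necessary maximum principle of Chen, Du, Huang and Wu for progressive control of a mean-field forward-backward system with random jumps and impulses. The setting is theirs: a decoupled Lipschitz system, costs of quadratic growth with finite optimal value, finite jump intensity, prescribed impulse times and convex control domains. The proof uses no variational equation. Integration by parts expresses the increment of the cost as its first-order part plus three Taylor remainders, and one pointwise inequality, together with Gronwall's lemma, shows that these remainders are negligible. The coefficients must be differentiable, but their derivatives need not be continuous.

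\vspace{2mm}\noindent\textbf{Keywords.}\quad Maximum Principle, Progressive Structure, Mean-field Control, Random Jumps, Impulse Control, Increment Formula.

\section{Introduction}

In mean-field control, the dynamics and the cost depend on the distribution of the state, for instance through its expectation. A standard tool for such problems is the stochastic maximum principle (SMP), which expresses optimality through a Hamiltonian and an adjoint equation. We refer to Bismut \cite{Bismut} and Peng \cite{Peng} for diffusions, to Tang and Li \cite{TangLi} for systems with jumps, and to Wu and Zhang \cite{WuZhang} for forward-backward systems with impulses.

Song, Tang and Wu \cite{STW} allowed the control of a jump diffusion to be progressive instead of predictable, so that it can react to a jump at the instant when it occurs. Zheng and Shi \cite{ZhengShi} and Wang, Si and Shi \cite{WSS} studied partially observed and fully coupled forward-backward systems in this structure. Chen, Du, Huang and Wu \cite{CDHW} considered a mean-field forward-backward system with impulses and convex control domains. Their main theorem \cite[Theorem 1]{CDHW} gives one necessary condition between the jumps, a second at the jumps and a third at the impulse times. Their proof, the only one known to us, solves and estimates a variational equation, shows that its solution approximates the perturbed state to first order, expands the cost, and finally eliminates that solution by duality.

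In this paper we apply duality directly to the difference of two trajectories. This idea is not new. Exact formulas for the increment of the cost go back to Rozonoer \cite{Roz}, and Mou and Yong \cite{MouYong} used one for diffusions. The closest works are Meng, Shi and Tang \cite{MST} and Meng \cite{Meng}, who derived maximum principles from such a formula for forward-backward systems with observation noise, without and with jumps. Ma, Meng and Tang \cite{MMT} recently used a random field version for predictable controls in nonconvex domains. A related computation also appears in \cite{CDHW}, in the proof of the sufficient condition.

Our contribution is a complete proof of \cite[Theorem 1]{CDHW} along this route. It is simpler than the original in three respects.
\begin{itemize}
\item (i) The state is never differentiated with respect to the control. The variational equation, its estimates and the first-order expansion of the state \cite[Lemmas 3 and 4]{CDHW} disappear. We need only an $O(\epsilon)$ bound in $L^2$. For bounded variations of the control, the progressive jump integrals in this bound are dominated by ordinary Poisson integrals.
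\item (ii) One pointwise inequality, Lemma \ref{lem:taylor}, handles the running, jump and terminal remainders. It replaces the convergence in measure of the coefficients, the term-by-term expansion of the cost and the convergence theorems for kernels \cite[Proposition 3, Lemma 5 and Appendix B]{CDHW}. It does not require continuous derivatives.
\item (iii) One test control yields the continuous and jump conditions together. It involves only the set of jump times, which was already used in \cite{STW}. The measurability of the graphs of the marked jumps \cite[Lemma 6 and Appendix C]{CDHW} is not needed.
\end{itemize}
No result of \cite{CDHW} and no stability theorem for forward or backward equations is quoted. We rely on textbook stochastic calculus and on the description \eqref{eq:int} of the integral that occurs in the model.

Section 2 fixes the notation and Section 3 states the problem. Section 4 contains the two estimates, and Section 5 proves the increment formula and the theorem. The appendix checks that the state equation is well posed, so that the problem makes sense.

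\section{Preliminaries}

Fix $T>0$. A complete probability space $(\Omega,\mathscr F,\PP)$ carries a real Brownian motion $B$ and an independent Poisson random measure $N$ on $[0,T]\times\cE$. Here $\cE$ is a standard measurable space and $N$ has intensity $\dd t\,\lambda(\dd e)$ with $\lambda(\cE)<\infty$. Put $N_t=N([0,t]\times\cE)$. Let $\{\mathscr F_t\}$ be the augmented filtration of $(B,N)$, with progressive $\sigma$-field $\mathscr G$ and predictable $\sigma$-field $\mathscr P$. A function of $(\omega,t,e)$ is called progressive if it is $\mathscr G\otimes\mathscr B(\cE)$-measurable, and predictable if it is $\mathscr P\otimes\mathscr B(\cE)$-measurable.

On $\Omega\times[0,T]\times\cE$ define two finite measures by
\[
\int X\,\dd\nu=E\int_0^T\!\!\int_\cE X\,\lambda(\dd e)\dd t,\qquad
\int X\,\dd\mu=E\int_0^T\!\!\int_\cE X\,N(\dd t,\dd e).
\]
They agree on predictable sets. Let $\chE$ be the conditional expectation under $\mu$ given $\mathscr P\otimes\mathscr B(\cE)$. Then
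\begin{equation}\label{eq:proj}
\int KX\,\dd\mu=\int K\,\chE[X]\,\dd\nu\qquad\text{for $K,X\in L^2(\mu)$ with $K$ predictable.}
\end{equation}
For progressive $X\in L^2(\mu)$, the compensated integral of \cite[Section 2]{STW} is the square-integrable martingale
\begin{equation}\label{eq:int}
\int_0^t\!\!\int_\cE X\,\tilde N(\dd s,\dd e)=\int_0^t\!\!\int_\cE X\,N(\dd s,\dd e)-\int_0^t\!\!\int_\cE\chE[X]\,\lambda(\dd e)\dd s .
\end{equation}

We write $\|\cdot\|$ for the norm of $L^2(\PP\times\dd t)$. The spaces $M^2$ and $F^2$ consist of the predictable elements of $L^2(\PP\times\dd t)$ and $L^2(\nu)$, respectively. The space $S^2$ consists of the adapted c\`adl\`ag processes with $E\sup_t|X_t|^2<\infty$. The constant $C$ may change from line to line.

\begin{proposition}\label{prop:dom}
Let $X$ be progressive with $|X(t,e)|\le\rho_t$ for some $\rho\in M^2$. Let $I_t$ be the integral of $X$ over $[0,t]\times\cE$ against any one of $\lambda(\dd e)\dd s$, $\lambda(\dd e)\dd B_s$, $N(\dd s,\dd e)$ and $\tilde N(\dd s,\dd e)$. Then $E|I_t|^2\le C\int_0^tE\rho_s^2\,\dd s$, where $C$ depends only on $T$ and $\lambda(\cE)$.
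\end{proposition}

\begin{proof}
The first two cases follow from the Cauchy--Schwarz inequality and It\^o's isometry. Since $\rho$ is predictable, $|\chE[X]|\le\rho$ holds $\nu$-a.e. In the last two cases, therefore,
\[
|I_t|\le\int_0^t\rho_s\,\dd\big(N_s-\lambda(\cE)s\big)+2\lambda(\cE)\int_0^t\rho_s\,\dd s,
\]
and we apply the isometry for the compensated Poisson process.
\end{proof}

Call $X=X_0+A+M$ a \emph{square-integrable semimartingale} if $X_0$ is constant, $A$ is adapted and c\`adl\`ag with total variation in $L^2(\PP)$, and $M$ is a square-integrable martingale. Such a process lies in $S^2$. For two such processes, It\^o's product rule gives
\begin{equation}\label{eq:prod}
E[X_TX'_T-X_tX'_t]=E\int_t^T\big(X_{s-}\,\dd A'_s+X'_{s-}\,\dd A_s+\dd[X,X']_s\big).
\end{equation}
Indeed, $\int X_-\dd M'$ is a martingale by the Burkholder--Davis--Gundy inequality, because $\sup_t|X_t|\,[M',M']_T^{1/2}$ is integrable, and the same holds for $\int X'_-\dd M$.

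\section{Statement of the problem}

Let $U\subset\R$ be nonempty and convex. Let $\tau_i\uparrow\infty$ be given stopping times, and let $\mathcal K$ be a nonempty convex set of processes $\eta=\sum_i\eta_i\one_{[\tau_i,T]}$ with $\eta_i$ real and $\mathscr F_{\tau_i}$-measurable. Sums over $i$ always run over the indices with $\tau_i\le T$. The admissible controls are the pairs $(u,\eta)\in\mathcal U_{ad}\times\mathcal K_{ad}$, where
\begin{align*}
\mathcal U_{ad}&=\Big\{u\text{ progressive, $U$-valued}:\ \Big\|\int_\cE|u|\,\dd\lambda\Big\|<\infty,\ \int_0^T\!\!\int_\cE|u|\,N(\dd t,\dd e)\in L^2(\PP)\Big\},\\
\mathcal K_{ad}&=\Big\{\eta\in\mathcal K:\ \sum_i|\eta_i|\in L^2(\PP)\Big\}.
\end{align*}
Since $N$ is a counting measure, $\iint u^2\,\dd N\le(\iint|u|\,\dd N)^2$, so that $\mathcal U_{ad}\subset L^2(\mu)$.

We collect the state and its mean in the predictable process
\[
\Theta_t=\big(x_{t-},\,y_{t-},\,z_t,\,E[x_{t-}],\,E[y_{t-}],\,E[z_t]\big)
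\]
and name its coordinates $(x,y,z,\tilde x,\tilde y,\tilde z)$. The real coefficients $b,\sigma,\gamma,c,g,l,f$ are evaluated at $(\omega,t,\Theta_t,u_{(t,e)},e)$. The first four depend on $\Theta$ only through $(x,\tilde x)$. The state $(x,y,z,k)\in S^2\times S^2\times M^2\times F^2$ solves
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
\dd x_t&=\int_\cE b\,\lambda(\dd e)\dd t+\int_\cE\sigma\,\lambda(\dd e)\dd B_t+\int_\cE\gamma\,N(\dd t,\dd e)+\int_\cE c\,\tilde N(\dd t,\dd e)+G_t\,\dd\eta_t,\\
\dd y_t&=-\int_\cE g\,\lambda(\dd e)\dd t+z_t\,\dd B_t+\int_\cE k_t\,\tilde N(\dd t,\dd e)+H_t\,\dd\eta_t,\\
x_0&\in\R\text{ given},\qquad y_T=h(x_T,E[x_T]),
\end{aligned}
\right.
\end{equation}
and the cost is
\[
J(u,\eta)=E\Big[\int_0^T\!\!\int_\cE l\,\lambda(\dd e)\dd t+\int_0^T\!\!\int_\cE f\,N(\dd t,\dd e)+\varphi(x_T,E[x_T])+\phi(y_0)+\sum_i\psi(\tau_i,\eta_i)\Big].
\]
If an impulse occurs at time $0$, then $x_0$ and $y_0$ denote the values before it, and integrals starting at $0$ include it.

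\medskip\noindent\textbf{Assumption (H).}
\begin{itemize}
\item All coefficients are jointly measurable. For fixed state and control variables, $b,\sigma,\gamma,c,g,l,f$ are progressive, $h,\varphi,\psi(t,\cdot)$ are $\mathscr F_T$-measurable and $\phi$ is $\mathscr F_0$-measurable. The functions $G,H$ are deterministic and continuous.
\item The functions $b,\sigma,\gamma,c,g,h$ are differentiable in the state and control variables, with uniformly bounded derivatives. At the zero state and some fixed $u_0\in U$,
\[
\Big\|\int_\cE(|b|+|\sigma|+|g|)\,\dd\lambda\Big\|<\infty,\quad \int_0^T\!\!\int_\cE|\gamma|\,N(\dd t,\dd e)\in L^2(\PP),\quad c\in L^2(\mu),\quad h\in L^2(\PP).
\]
\item The functions $l,f,\varphi,\phi,\psi$ are differentiable in the state and control variables. They grow at most quadratically and their derivatives at most linearly, uniformly in $(\omega,t,e)$.
\end{itemize}
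Under (H), every admissible control determines a unique state; see Appendix \ref{app}.

\medskip\noindent\textbf{Problem (OCP).} Minimize $J$ over the admissible controls with finite cost.

\begin{remark}
This is the problem of \cite{CDHW}, with differentiability in place of continuous differentiability. We have made explicit some points that are tacit there. The conditions on $h$ are missing from the list of assumptions in \cite{CDHW}, but are used there to solve and estimate the backward equations. The optimal cost is finite, as it must be for increments of $J$ to be defined. The symbol $z_{t-}$ in the jump cost of \cite{CDHW} is read as the predictable process $z_t$. Our use of left limits in the $\dd t$ and $\dd B$ terms changes nothing.
\end{remark}

\section{Variation}

Let $(\hat u,\hat\eta)$ be optimal, and mark its trajectory with hats. Fix $\xi\in\mathcal K_{ad}$ and a \emph{bounded} progressive $w$ such that $\hat u+w$ is $U$-valued. For $0<\epsilon\le1$ put
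\[
u^\epsilon=\hat u+\epsilon w,\qquad \eta^\epsilon=\hat\eta+\epsilon(\xi-\hat\eta).
\]
This control is admissible, by convexity and because $N_T\in L^2(\PP)$. The prefix $\delta$ denotes the value of a quantity along the perturbed control and trajectory minus its value along the optimal ones. Constants may depend on $w$ and $\xi$, but not on $\epsilon$. We also put
\[
\Xi=(x_T,E[x_T],y_0),\qquad \Sigma=\sum_i(|\xi_i|+|\hat\eta_i|)\in L^2(\PP).
\]

\begin{lemma}\label{lem:lip}
Under Assumption {\rm(H)}, $\|\delta\Theta\|^2+E|\delta\Xi|^2\le C\epsilon^2$.
\end{lemma}

\begin{proof}
The differences $\delta b,\delta\sigma,\delta\gamma,\delta c$ are bounded by $C(|\delta x_{t-}|+E|\delta x_{t-}|+\epsilon)\in M^2$, and $|\delta g|\le C(|\delta\Theta_t|+\epsilon)$. The total variations of $\int G\,\dd\delta\eta$ and $\int H\,\dd\delta\eta$ are at most $C\epsilon\Sigma$. By Proposition \ref{prop:dom}, $\delta x$ and $\delta y$ are thus square-integrable semimartingales, and
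\[
E|\delta x_t|^2\le C\epsilon^2+C\int_0^tE|\delta x_s|^2\,\dd s .
\]
Gronwall's lemma gives $\sup_tE|\delta x_t|^2\le C\epsilon^2$.

Next remove the impulses from $\delta y$ by setting $Y_t=\delta y_t-\int_0^tH\,\dd\delta\eta$. Then $Y_0=\delta y_0$ and $E|Y_T|^2\le C\epsilon^2$. For almost every $t$,
\[
E\Big|\int_\cE\delta g\,\dd\lambda\Big|^2\le C\big(\epsilon^2+E|Y_t|^2+E|\delta z_t|^2\big).
\]
Since $\dd[Y,Y]_t\ge|\delta z_t|^2\dd t$, formula \eqref{eq:prod} and Young's inequality yield
\begin{align*}
E|Y_t|^2+E\int_t^T|\delta z_s|^2\dd s&\le E|Y_T|^2+2E\int_t^TY_s\int_\cE\delta g\,\lambda(\dd e)\dd s\\
&\le C\epsilon^2+C\int_t^TE|Y_s|^2\dd s+\frac12E\int_t^T|\delta z_s|^2\dd s .
\end{align*}
Gronwall's lemma gives $\sup_tE|Y_t|^2+\|\delta z\|^2\le C\epsilon^2$, hence also $|\delta y_0|^2+\|\delta y\|^2\le C\epsilon^2$. Jensen's inequality bounds the means.
\end{proof}

The second estimate concerns Taylor remainders and involves no probability. Its proof uses the classical Lipschitz envelope of Pasch and Hausdorff, familiar in the theory of backward equations from \cite{LSM}.

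\begin{lemma}\label{lem:taylor}
Let $\mathcal D\subset\R^d$ be convex. Let a differentiable function $F:\mathcal D\to\R$, its gradient, a point $\hat\zeta\in\mathcal D$ and a number $a\ge0$ depend measurably on a parameter. Suppose that, for a constant $L\ge0$,
\begin{equation}\label{eq:growth}
|\nabla F(\zeta)|\le a+L|\zeta-\hat\zeta|,\qquad\zeta\in\mathcal D .
\end{equation}
Put $R_F(\zeta)=F(\zeta)-F(\hat\zeta)-\nabla F(\hat\zeta)\cdot(\zeta-\hat\zeta)$. Then there are measurable functions $r_n$ of the parameter, $n>L$, such that $0\le r_n\le2a$, $r_n\to0$ pointwise, and
\begin{equation}\label{eq:taylor}
|R_F(\zeta)|\le r_n|\zeta-\hat\zeta|+n|\zeta-\hat\zeta|^2,\qquad\zeta\in\mathcal D .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q(\zeta)=|R_F(\zeta)|/|\zeta-\hat\zeta|$ and $Q(\hat\zeta)=0$. Differentiability makes $Q$ continuous, and the mean value theorem gives $Q(\zeta)\le2a+L|\zeta-\hat\zeta|$. Define
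\[
r_n=\sup_{\zeta\in\mathcal D}\big(Q(\zeta)-n|\zeta-\hat\zeta|\big)\in[0,2a].
\]
Then \eqref{eq:taylor} holds. The supremum can be taken over a countable dense set, so $r_n$ is measurable. The expression in parentheses is negative when $|\zeta-\hat\zeta|>2a/(n-L)$. Hence $r_n\le\sup\{Q(\zeta):|\zeta-\hat\zeta|\le2a/(n-L)\}\to0$.
\end{proof}

\section{Adjoint equations and the maximum principle}

Given $(q,p,\theta,\vartheta)\in S^2\times S^2\times M^2\times F^2$, define two Hamiltonians, which are functions of $(\Theta,u)$, and a function of $\Xi$:
\begin{gather*}
\cH=p_{t-}b+\theta_t\sigma-q_tg+l,\qquad \tH=(p_{t-}+\vartheta_t)\gamma+\vartheta_tc+f,\\
\Psi(x,\tilde x,y)=\varphi(x,\tilde x)-q_Th(x,\tilde x)+\phi(y).
\end{gather*}
Subscripts denote partial derivatives, evaluated along the optimal control and trajectory. For $\kappa=x,y,z$ put
\[
D^\kappa_t=\int_\cE\Big\{\cH_\kappa+\chE[\tH_\kappa]+E\big[\cH_{\tilde\kappa}+\chE[\tH_{\tilde\kappa}]\big]\Big\}\lambda(\dd e).
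\]
The adjoint equation is
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
\dd q_t&=-D^y_t\,\dd t-D^z_t\,\dd B_t,\\
\dd p_t&=-D^x_t\,\dd t+\theta_t\,\dd B_t+\int_\cE\vartheta_t\,\tilde N(\dd t,\dd e),\\
q_0&=-\phi_y,\qquad p_T=\varphi_x-q_Th_x+E[\varphi_{\tilde x}-q_Th_{\tilde x}].
\end{aligned}
\right.
\end{equation}
Taking the predictable factors $p_{t-}$ and $\vartheta_t$ out of $\chE$, and using $p_{t-}=p_t$ for almost every $t$, gives the adjoint equation of \cite{CDHW} term by term.

By (H), the functions $\cH$ and $\tH$ satisfy \eqref{eq:growth} on $\R^6\times U$ with $\hat\zeta=(\hat\Theta,\hat u)$ and
\[
a=C\big(1+|p_{t-}|+|q_t|+|\theta_t|+|\vartheta_t|+|\hat\Theta_t|+|\hat u_{(t,e)}|\big).
\]
The function $\Psi$ satisfies \eqref{eq:growth} on $\R^3$ with $\hat\zeta=\hat\Xi$ and with $a'=C(1+|q_T|+|\hat\Xi|)$ in place of $a$. The control $\hat u$ is admissible, and the other terms of $a$ lie in $F^2$. Therefore
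\begin{equation}\label{eq:a}
\Big\|\int_\cE a\,\dd\lambda\Big\|<\infty,\qquad a\in L^2(\mu),\qquad a'\in L^2(\PP).
\end{equation}
In particular $\|D^\kappa\|<\infty$, so $p$ and $q$ in \eqref{eq:adj} are square-integrable semimartingales. The process $\rho_t=|\delta\Theta_t|+\epsilon\sup|w|$ is predictable and does not depend on $e$. By Lemma \ref{lem:lip},
\begin{equation}\label{eq:rho}
|(\delta\Theta,\delta u)|\le\rho,\qquad \|\rho\|\le C\epsilon,\qquad \int\rho^2\dd\mu=\int\rho^2\dd\nu\le C\epsilon^2 .
\end{equation}
Finally, $\delta\psi_i=\psi(\tau_i,\eta_i^\epsilon)-\psi(\tau_i,\hat\eta_i)$ satisfies
\begin{equation}\label{eq:psi}
|\delta\psi_i|\le C\epsilon(1+\Sigma)|\xi_i-\hat\eta_i|,\qquad E\sum_i(1+\Sigma)|\xi_i-\hat\eta_i|<\infty .
\end{equation}

We can now compute the increment of the cost. The remainders $R_\cH$, $R_{\tH}$ and $R_\Psi$ are evaluated along the perturbed control and trajectory.

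\begin{lemma}\label{lem:incr}
Assume {\rm(H)} and \eqref{eq:adj}, and put $\pi_i=p_{\tau_i}G_{\tau_i}+q_{\tau_i}H_{\tau_i}$. Then $J(u^\epsilon,\eta^\epsilon)$ is finite, and
\begin{equation}\label{eq:incr}
\begin{aligned}
J(u^\epsilon,\eta^\epsilon)-J(\hat u,\hat\eta)={}&\epsilon\int\cH_uw\,\dd\nu+\epsilon\int\tH_uw\,\dd\mu+E\sum_i(\pi_i\,\delta\eta_i+\delta\psi_i)\\
&+\int R_\cH\,\dd\nu+\int R_{\tH}\,\dd\mu+E[R_\Psi].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Every $\nu$- or $\mu$-integrand below, including $\delta l$ and $\delta f$, is bounded by $C(a\rho+\rho^2)$. Likewise $\delta\varphi$, $\delta\phi$ and $R_\Psi$ are bounded by $C(a'|\delta\Xi|+|\delta\Xi|^2)$. By \eqref{eq:a}--\eqref{eq:psi}, all terms are integrable and the perturbed cost is finite.

The measure $N$ has at most one atom at each time, so
\[
[p,\delta x]_T=\int_0^T\!\!\int_\cE\theta_t\,\delta\sigma\,\lambda(\dd e)\dd t+\int_0^T\!\!\int_\cE\vartheta_t(\delta\gamma+\delta c)\,N(\dd t,\dd e)+\sum_i(p_{\tau_i}-p_{\tau_i-})G_{\tau_i}\delta\eta_i ,
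\]
where $p_{0-}=p_0$. The last sum accounts for impulses that coincide with jumps of $N$. Since $q$ is continuous, $[q,\delta y]_T=-\int_0^TD_t^z\,\delta z_t\,\dd t$. Apply \eqref{eq:prod} to $p\,\delta x$ and to $q\,\delta y$ and add the results:
\begin{equation}\label{eq:dual}
\begin{aligned}
E[p_T\delta x_T-q_0\delta y_0+q_T\delta h]={}&\int(\delta\cH-\delta l)\,\dd\nu+\int(\delta\tH-\delta f)\,\dd\mu+E\sum_i\pi_i\,\delta\eta_i\\
&-E\int_0^T\big(D^x_t\delta x_{t-}+D^y_t\delta y_{t-}+D^z_t\delta z_t\big)\dd t .
\end{aligned}
\end{equation}
We use the symmetry $E[X\,E[X']]=E[E[X]\,X']$ on both sides. On the left, the boundary conditions in \eqref{eq:adj} give $E[p_T\delta x_T-q_0\delta y_0]=E[\nabla\Psi(\hat\Xi)\cdot\delta\Xi]$. On the right, $\delta\Theta$ is predictable, so \eqref{eq:proj} turns the last expectation into $\int\cH_\Theta\cdot\delta\Theta\,\dd\nu+\int\tH_\Theta\cdot\delta\Theta\,\dd\mu$. By the definition of the remainders, \eqref{eq:dual} now reads
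\[
E[\delta\varphi+\delta\phi-R_\Psi]=\int(\epsilon\cH_uw+R_\cH-\delta l)\,\dd\nu+\int(\epsilon\tH_uw+R_{\tH}-\delta f)\,\dd\mu+E\sum_i\pi_i\,\delta\eta_i .
\]
Rearranging and adding $E\sum_i\delta\psi_i$ gives \eqref{eq:incr}.
\end{proof}

The following theorem contains \cite[Theorem 1]{CDHW}.

\begin{theorem}\label{thm}
Assume {\rm(H)}. Let $(\hat u,\hat\eta)$ solve Problem {\rm(OCP)}, and let $(q,p,\theta,\vartheta)\in S^2\times S^2\times M^2\times F^2$ solve \eqref{eq:adj}. Then, for every $V\in U$,
\begin{align}
\cH_u(t,\hat\Theta_t,\hat u_{(t,e)},e)\,(V-\hat u_{(t,e)})&\ge0\qquad\nu\text{-a.e.},\label{eq:cont}\\
\tH_u(t,\hat\Theta_t,\hat u_{(t,e)},e)\,(V-\hat u_{(t,e)})&\ge0\qquad\mu\text{-a.e.},\label{eq:jump}
\end{align}
and, for every $\xi\in\mathcal K_{ad}$,
\begin{equation}\label{eq:imp}
E\sum_i\big(p_{\tau_i}G_{\tau_i}+q_{\tau_i}H_{\tau_i}+\psi_\eta(\tau_i,\hat\eta_i)\big)(\xi_i-\hat\eta_i)\ge0 .
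\end{equation}
\end{theorem}

\begin{proof}
Let $r_n$, $\tilde r_n$ and $r'_n$ be given by Lemma \ref{lem:taylor} for $\cH$, $\tH$ and $\Psi$. They do not depend on $\epsilon$. By \eqref{eq:a} and dominated convergence,
\[
\alpha_n:=\Big\|\int_\cE r_n\,\dd\lambda\Big\|+\|\tilde r_n\|_{L^2(\mu)}+\|r'_n\|_{L^2(\PP)}\longrightarrow0 .
\]
By \eqref{eq:taylor}, \eqref{eq:rho}, Lemma \ref{lem:lip} and the Cauchy--Schwarz inequality,
\[
\int|R_\cH|\,\dd\nu+\int|R_{\tH}|\,\dd\mu+E|R_\Psi|\le C(\alpha_n\epsilon+n\epsilon^2),
\]
with $C$ independent of $n$ and $\epsilon$. Dividing by $\epsilon$ and letting first $\epsilon\to0$ and then $n\to\infty$ shows that the left side is $o(\epsilon)$.

The increment \eqref{eq:incr} is nonnegative by optimality. Divide it by $\epsilon$ and let $\epsilon\to0$, using \eqref{eq:psi} and dominated convergence for the terms $\delta\psi_i$. We obtain
\begin{equation}\label{eq:vi}
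\int\cH_uw\,\dd\nu+\int\tH_uw\,\dd\mu+E\sum_i\big(\pi_i+\psi_\eta(\tau_i,\hat\eta_i)\big)(\xi_i-\hat\eta_i)\ge0 .
\end{equation}
The choice $w=0$ gives \eqref{eq:imp}.

The set $O=\{(\omega,t,e):N_t\ne N_{t-}\}$ is progressive, because $N_t$ and $N_{t-}$ are. It contains every atom of $N$ and only finitely many times on each path, so $\mu(O^c)=\nu(O)=0$. For $V\in U$ and $m\ge1$ put
\[
\Gamma=\big(\cH_u\one_{O^c}+\tH_u\one_O\big)(V-\hat u),\qquad A_m=\{\Gamma<0,\ |\hat u|\le m\},\qquad w=(V-\hat u)\one_{A_m}.
\]
This $w$ is bounded and progressive, and $\hat u+w$ is $U$-valued. With $\xi=\hat\eta$, inequality \eqref{eq:vi} becomes $\int_{A_m}\Gamma\,\dd(\nu+\mu)\ge0$, which forces $(\nu+\mu)(A_m)=0$. As $m$ is arbitrary, $\Gamma\ge0$ almost everywhere for both measures. This is \eqref{eq:cont} and \eqref{eq:jump}.
\end{proof}

\begin{remark}
Admissibility does not imply $\hat u\in L^2(\nu)$, and we have not used that property. The first bound in \eqref{eq:a} suffices because $\rho$ does not depend on $e$. Nor have we used the Lipschitz continuity of $l_u$, which is invoked in the proof of \cite[Lemma 5]{CDHW}.
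\end{remark}

\section{Conclusion}

Under Assumption (H) and for convex control domains, the continuous, jump and impulse parts of the progressive maximum principle all follow from the identity \eqref{eq:incr}. Its remainders are negligible as soon as the state moves by $O(\epsilon)$ in $L^2$. Neither a derivative of the state nor continuity of the derivatives of the coefficients is needed.

\appendix
\section{Well-posedness of the state equation}\label{app}

For completeness we give the usual contraction argument. Fix an admissible $(u,\eta)$.

\emph{Forward equation.} For $X\in M^2$, define $x$ by the first line of \eqref{eq:state} with $(X_t,E[X_t])$ inserted in the coefficients. Each coefficient is its value at the zero state plus a term bounded by $C(|X_t|+E|X_t|)$. By (H), admissibility and Proposition \ref{prop:dom}, $x$ is a square-integrable semimartingale. For two inputs $X,X'$, the same proposition gives $E|x_t-x'_t|^2\le C\int_0^tE|X_s-X'_s|^2\dd s$. Hence
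\[
E\int_0^Te^{-\beta t}|x_{t-}-x'_{t-}|^2\dd t\le\frac C\beta\,E\int_0^Te^{-\beta t}|X_t-X'_t|^2\dd t .
\]
For large $\beta$, the map $X\mapsto x_-$ is a contraction of $M^2$ in this weighted norm. Its fixed point gives the unique solution in $S^2$.

\emph{Backward equation.} We use the martingale representation theorem (see, for example, \cite{TangLi}): every element of $L^2(\mathscr F_T)$ equals its mean plus $\int_0^Tz\,\dd B+\int_0^T\!\int_\cE k\,\tilde N(\dd t,\dd e)$, for a unique $(z,k)\in M^2\times F^2$. Given $X\in M^2\times M^2$, let $g^X_t$ be $\int_\cE g\,\dd\lambda$ with $X_t$ inserted for $(y_{t-},z_t)$, also in the means. Representing
\[
h(x_T,E[x_T])+\int_0^Tg^X_t\,\dd t-\int_0^TH_t\,\dd\eta_t
\]
gives the unique solution $(y,z,k)\in S^2\times M^2\times F^2$ of the backward equation with drift $-g^X$. For two inputs, the impulses and the terminal values cancel. Formula \eqref{eq:prod}, applied to $e^{\beta t}(y_t-y'_t)$ and $y_t-y'_t$, and Young's inequality give
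\begin{align*}
E\int_0^Te^{\beta t}\Big(\frac\beta2|y_t-y'_t|^2+|z_t-z'_t|^2\Big)\dd t&\le\frac2\beta\,E\int_0^Te^{\beta t}|g^X_t-g^{X'}_t|^2\dd t\\
&\le\frac C\beta\,E\int_0^Te^{\beta t}|X_t-X'_t|^2\dd t .
\end{align*}
For large $\beta$, the map $X\mapsto(y_-,z)$ is a contraction, and its fixed point gives the unique solution.

\end{document}
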